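# ATTAINMENT-TYPE REGULARITY CONDITIONS FOR BICONJUGATE FORMULAE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a proper convex lower semicontinuous function on the product of a Banach space $X$ and a normed space, with $\Phi(\cdot,0)$ proper. The formula $(\Phi(\cdot,0))^{**}=\Phi^{**}(\cdot,0)$ may fail on $X^{**}$. Without any regularity condition, we give an exact expression for its weighted error. We deduce that the formula holds if and only if, along a sequence of regularization parameters tending to zero, almost all quadratically regularized dual problems have a maximizing sequence whose $X^*$-component converges weakly. In particular, solvability of these problems suffices, and it is strictly weaker than the usual closedness-type condition. When $\Phi(\cdot,0)$ is finite on $X$, it is enough that $\Phi$ be subdifferentiable at $(x,0)$ for almost every $x$. Any Haar null set may be neglected. For the last criterion we determine, in separable nonreflexive spaces, exactly which closed convex sets may be neglected. We also treat cone constraints, sums, linear compositions and finite-valued countable suprema.

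*Mathematics Subject Classification:* 46N10, 49N15, 46B10.

*Key words and phrases:* Biconjugate functions, Regularity conditions, Dual attainment, Simons' inequality, Haar null sets.

## 1. Introduction

On a nonreflexive space, passing to the biconjugate need not commute with the operations of convex analysis. Most instances of this problem concern a proper convex lower semicontinuous perturbation function $\Phi:X\times Y\to\overline{\mathbb R}$ with $0\in Pr_Y(\operatorname{dom}(\Phi))$, and the formula

$$(B)\qquad (\Phi(\cdot,0))^{**}=\Phi^{**}(\cdot,0)\quad\text{on }X^{**}.$$

Fitzpatrick and Simons [5] treated the maximum of two functions, and Zălinescu [13] several further operations. Boţ and Grad [1, Theorem 2.1] showed that $(B)$ holds exactly when the norm and weak* lower semicontinuous hulls of $\inf_{y^*}\Phi^*(\cdot,y^*)$ agree. In [1, Theorem 2.2] they derived $(B)$ from the closedness-type condition

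$$(RC)\qquad Pr_{X^*\times\mathbb R}(\operatorname{epi}(\Phi^*))\text{ is weak}^*\text{ closed},$$

and from an interiority-type condition which implies $(RC)$. More recently, Correa, Hantoute and López [3, Theorems 3 and 5] characterized the formula for a sum by subdifferential rules. In Banach spaces, their criterion asks that every subgradient of the sum, at every point, be a suitable norm limit of sums of subgradients. The same authors study countable suprema in [4].

We show that, for a Banach space $X$, one subgradient at almost every point already decides $(B)$. If $\Phi(\cdot,0)$ is not finite-valued, these subgradients are taken from its Moreau envelopes. Theorem 2.1 gives the exact weighted error of $(B)$ in these terms. Theorem 2.2 characterizes $(B)$ through regularized dual problems, and Theorem 2.3 extracts regularity conditions which only ask for the existence of multipliers. Two of them are strictly weaker than $(RC)$, and the third is strictly weaker when $\Phi(\cdot,0)$ is finite. Section 3 examines the sharpness of the exceptional sets, and Section 4 deals with suprema.

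The principle that attainment turns weak* approximation into norm approximation comes from James [8], Simons [11], and Fonf and Lindenstrauss [6]. Unbounded and perturbed versions are surveyed in [2]. Our proofs adapt the series construction of James and Simons so that it works simultaneously at all points of a compact set.

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $Y$ is a real normed space. A normed space is identified with its canonical image in its bidual. Conjugates are defined on the dual and biconjugates on the bidual. The weak topology of $X^*$ is $w(X^*,X^{**})$. We write $\operatorname{cl}$ for norm closures and norm lower semicontinuous hulls, $\operatorname{co}$ for convex hulls, and $\delta_W$, $\sigma_W$ for the indicator and support functions of a set $W$. The standard results of convex analysis that we use can be found in [12].

We call $N\subseteq X$ *thick* if there is $r>0$ such that every compact subset of $rB_X$ has a translate contained in $N$. Otherwise $N$ is *thin*. Translation properties of this kind are studied in [9, 10]. Subsets of thin sets are thin, and the complement of a thin set is dense.

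A set $N$ is *Haar null* (or shy, see [7]) if there are a Borel set $N'\supseteq N$ and a compactly supported Borel probability measure $\mu$ with $\mu(N'+x)=0$ for all $x\in X$. Every Haar null set is thin. Indeed, for each $r>0$ some ball of radius $r$ contains a compact set of positive $\mu$-measure, and no translate of that set lies in $N$. For $\rho:X\to[0,+\infty]$ we put

$$\operatorname{ess\,sup}\rho=\inf\{\gamma\ge0:\{\rho>\gamma\}\text{ is Haar null}\},\qquad \inf\emptyset=+\infty.$$

We need four lemmas, of which the first three are known or standard.

**Lemma 1.1.** (cf. [1, Lemma 1.3], [3, Corollary 6]). *Let $Z$ be a normed space and $p:Z\to\overline{\mathbb R}$ a proper convex function with a continuous affine minorant. Then $\operatorname{epi}(p^{**})$ is the weak\* closure of $\operatorname{epi}(p)$ in $Z^{**}\times\mathbb R$. Moreover, $(p+q)^{**}=p^{**}+q^{**}$ for every continuous convex $q:Z\to\mathbb R$.*

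**Lemma 1.2.** *Let $p_0$ be as $p$ in Lemma 1.1, and let $p_1,\dots,p_m:Z\to\mathbb R$ be continuous and convex. If $z\in Z^{**}$ and all $p_i^{**}(z)$ are finite, then some net $(w_j)$ in $\operatorname{dom}(p_0)$ converges weak\* to $z$ and satisfies $p_i(w_j)\to p_i^{**}(z)$ for $i=0,\dots,m$.*

*Proof.* Lemma 1.1 gives a net in $\operatorname{dom}(p_0)$ converging weak* to $z$ with $\limsup_j\sum_i p_i(w_j)\le\sum_i p_i^{**}(z)$. By weak* lower semicontinuity, $\liminf_j p_i(w_j)\ge p_i^{**}(z)$ for each $i$. Hence every summand converges. ■

**Lemma 1.3.** *If $f:X\to\mathbb R$ is continuous and convex, then for all $z\in X^{**}$*

$$f^{**}(z)=\sup\{\langle z,a^*\rangle-f^*(a^*):a\in X,\ a^*\in\partial f(a)\}.$$

*Proof.* Only "$\le$" needs a proof. Fix $x^*\in\operatorname{dom}(f^*)$ and $\varepsilon>0$. By Ekeland's principle, some $a\in X$ minimizes $f-x^*+\varepsilon\|\cdot\|+\varepsilon\|\cdot-a\|$. Hence $a^*:=x^*-\varepsilon(b^*+c^*)\in\partial f(a)$ for some $b^*,c^*$ of norm at most one with $\langle b^*,a\rangle=\|a\|$. Since $\langle b^*+c^*,a\rangle\ge0$,

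$$\langle z,a^*\rangle-f^*(a^*)=f(a)+\langle z-a,a^*\rangle\ge\langle z,x^*\rangle-f^*(x^*)-2\varepsilon\|z\|.$$

Let $\varepsilon\downarrow0$ and take the supremum over $x^*$. ■

**Lemma 1.4.** *Let $f:X\to\mathbb R$ be continuous and convex, $z\in X^{**}$, and $\beta\in\mathbb R$ with $\beta<f^{**}(z)$. Let $W_n\subseteq X$, $n\ge1$, be convex sets with bounded union, each having $z$ in its weak\* closure. Then the set*

$$N=\Big\{x\in X:\ \limsup_{n\to\infty}\sigma_{W_n}(x^*)-f^*(x^*)\ge\beta\ \ \forall x^*\in\partial f(x)\Big\}$$

*is thick.*

*Proof.* By Lemma 1.3 there are $a\in X$ and $a^*\in\partial f(a)$ with $\langle z,a^*\rangle-f^*(a^*)>\beta$. Replacing $f,z,W_n,\beta$ by $f(a+\cdot)-f(a)$, $z-a$, $W_n-a$, $\beta-f(a)$ only translates $N$. We may therefore assume

$$f(0)=0,\qquad a^*\in\partial f(0),\qquad\langle z,a^*\rangle=\beta+2\eta,\quad\eta>0.$$

Put $c=\beta+\eta$. Choose $L,\kappa>0$ such that $f$ is $L$-Lipschitz on $V=\{x:\|x\|<\kappa\}$ and $2L\kappa\le\eta$. Then

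$$f^*(x^*)=\langle x^*,x\rangle-f(x)\le\eta\qquad\forall x\in V\ \ \forall x^*\in\partial f(x).\tag{1}$$

Let $F(x)=\inf_{w\in X}\{f(w)+L\|x-w\|\}$. The subgradients of $f$ on $V$ have norm at most $L$, so $F$ is a convex $L$-Lipschitz function which agrees with $f$ on $V$. In particular, $\partial F=\partial f$ on $V$. The function $F^{**}$ is $L$-Lipschitz, extends $F$ and majorizes $\langle\cdot,a^*\rangle$.

Take $R>0$ with $W_n\subseteq RB_X$ for all $n$. Set $t_n=2^{-n-1}\kappa/R$ and choose $0<r<\kappa/2$ with $2Lr<\eta t_1$. Let $K\subseteq rB_X$ be nonempty and compact. We construct $u_n\in W_n$ such that, with $v_0=0$ and $v_n=\sum_{i=1}^nt_iu_i$, one has for every $n\ge1$

$$F^{**}(x+t_nz)-F(x)>ct_n\qquad\forall x\in K+v_{n-1},\tag{2}$$

$$F(x+t_nu_n)-F(x)>ct_n\qquad\forall x\in K+v_{n-1}.\tag{3}$$

For $n=1$, the left-hand side of (2) is at least $t_1(\beta+2\eta)-2Lr>ct_1$.

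Suppose that $u_1,\dots,u_{n-1}$ have been chosen and that (2) holds for $n$. Put $A=K+v_{n-1}$. By compactness there is $\varepsilon>0$ with

$$F^{**}(x+t_nz)-F(x)\ge(c+\varepsilon)t_n\qquad\forall x\in A.$$

The convexity of $t\mapsto F^{**}(x+tz)$ then gives

$$F^{**}(x+(t_n+t_{n+1})z)-F^{**}(x+t_nz)\ge(c+\varepsilon)t_{n+1}\qquad\forall x\in A.$$

Choose $x_1,\dots,x_m\in A$ such that every point of $A$ is within $\varepsilon t_{n+1}/(4L)$ of one of them. Apply Lemma 1.2 to $p_0=\delta_{W_n}$ and $p_i=F(x_i+t_n\,\cdot)$. It yields a net $(w_j)$ in $W_n$, converging weak* to $z$, with $F(x_i+t_nw_j)\to F^{**}(x_i+t_nz)$ for each $i$. By weak* lower semicontinuity,

$$\liminf_jF^{**}(x_i+t_nw_j+t_{n+1}z)\ge F^{**}(x_i+(t_n+t_{n+1})z).$$

Consequently some term $u_n$ of the net satisfies, for $i=1,\dots,m$,

$$F(x_i+t_nu_n)-F(x_i)>(c+\varepsilon/2)t_n,$$

$$F^{**}(x_i+t_nu_n+t_{n+1}z)-F(x_i+t_nu_n)>(c+\varepsilon/2)t_{n+1}.$$

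Both left-hand sides are $2L$-Lipschitz functions of $x_i$. Thus (3) holds for $n$ and (2) holds for $n+1$, which completes the construction.

As $X$ is complete, $v=\lim_nv_n$ exists, and $\|v\|\le\kappa/2$. Let $k\in K$ and $x^*\in\partial f(k+v)$. Since $k+v\in V$, we have $x^*\in\partial F(k+v)$. Summing (3), we obtain for every $n$

$$\sum_{i\ge n}t_i\langle x^*,u_i\rangle=\langle x^*,v-v_{n-1}\rangle\ge F(k+v)-F(k+v_{n-1})\ge c\sum_{i\ge n}t_i.$$

Hence $\sup_{i\ge n}\langle x^*,u_i\rangle\ge c$ for all $n$, so $\limsup_n\sigma_{W_n}(x^*)\ge\beta+\eta$. Together with (1), this gives $K+v\subseteq N$. ■

## 2. Formulae for Biconjugates under Attainment Conditions

### 2.1. An arbitrary perturbation function

Our first two theorems need only the following hypothesis on $\Phi:X\times Y\to\overline{\mathbb R}$, except where lower semicontinuity is explicitly added:

$(H)$ $\quad\Phi$ is convex, has a continuous affine minorant, and $0\in Pr_Y(\operatorname{dom}(\Phi))$.

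The minorant exists automatically when $\Phi$ is proper, convex and lower semicontinuous. Put

$$\varphi=\Phi(\cdot,0),\qquad E=Pr_{X^*\times\mathbb R}(\operatorname{epi}(\Phi^*)).$$

The set $E$ is nonempty, convex and contained in $\operatorname{epi}(\varphi^*)$, and

$$\Phi^{**}(z,0)=\sup_{(\xi,s)\in E}\{\langle z,\xi\rangle-s\}\le\varphi^{**}(z)\qquad\forall z\in X^{**}.\tag{4}$$

We measure the error in $(B)$ by

$$\Delta(\Phi)=\sup\left\{\frac{\varphi^{**}(z)-\Phi^{**}(z,0)}{1+\|z\|}:\ z\in X^{**},\ \Phi^{**}(z,0)<+\infty\right\}\in[0,+\infty].$$

Thus $(B)$ means $\Delta(\Phi)=0$.

For $\lambda>0$, the Moreau envelope

$$\varphi_\lambda(u)=\inf_{x\in X}\Big\{\varphi(x)+\frac1{2\lambda}\|u-x\|^2\Big\}$$

is finite, convex and continuous, with $\varphi_\lambda^*=\varphi^*+\frac\lambda2\|\cdot\|^2$. When $\varphi$ itself is finite and continuous on $X$, we also allow $\lambda=0$, with $\varphi_0=\varphi$.

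Equip $X^*\times\mathbb R$ with the norm $\max\{\|x^*\|,|s|\}$. For $x^*\in\operatorname{dom}(\varphi^*)$ and $u\in X$ define

$$d(x^*)=\operatorname{dist}\big((x^*,\varphi^*(x^*)),E\big),\qquad\rho_\lambda(u)=\inf_{x^*\in\partial\varphi_\lambda(u)}d(x^*).$$

Because of the infimum, a single subgradient at $u$ suffices to bound $\rho_\lambda(u)$ from above.

**Theorem 2.1.** *Let $\Phi$ satisfy $(H)$. Then $\rho_\lambda\le\Delta(\Phi)$ on $X$ for every $\lambda>0$. If $0\le\gamma<\Delta(\Phi)$, the set $\{\rho_\lambda>\gamma\}$ is thick for all sufficiently small $\lambda>0$. Consequently,*

$$\Delta(\Phi)=\lim_{\lambda\downarrow0}\ \operatorname{ess\,sup}\rho_\lambda.$$

*If $\varphi$ is finite and continuous on $X$, the first two assertions hold also for $\lambda=0$, and $\Delta(\Phi)=\operatorname{ess\,sup}\rho_0$.*

*Proof.* For the upper bound we show that $d(x^*)\le\Delta(\Phi)$ for every $x^*\in\operatorname{dom}(\varphi^*)$. We may assume $d(x^*)>0$. By separation there are $z\in X^{**}$ and $\tau\in\mathbb R$ with $\|z\|+|\tau|=1$ and

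$$\langle z,x^*\rangle-\tau\varphi^*(x^*)\ge d(x^*)+M,\qquad M:=\sup_{(\xi,s)\in E}\{\langle z,\xi\rangle-\tau s\}\in\mathbb R.$$

Since $E$ is stable under increasing its last coordinate, $\tau\ge0$. Fix $x_0\in\operatorname{dom}(\varphi)$, and for $\varepsilon>0$ put $z_\varepsilon=(z+\varepsilon x_0)/(\tau+\varepsilon)$. Then (4) and the definition of $\varphi^{**}$ give

$$(\tau+\varepsilon)\Phi^{**}(z_\varepsilon,0)\le M+\varepsilon\varphi(x_0),$$

$$(\tau+\varepsilon)\varphi^{**}(z_\varepsilon)\ge M+d(x^*)+\varepsilon\big(\langle x^*,x_0\rangle-\varphi^*(x^*)\big).$$

As $(\tau+\varepsilon)(1+\|z_\varepsilon\|)\to1$ when $\varepsilon\downarrow0$, we obtain $\Delta(\Phi)\ge d(x^*)$.

Now let $0\le\gamma<\Delta(\Phi)$. Choose $z\in X^{**}$ with $\alpha:=\Phi^{**}(z,0)\in\mathbb R$, and $\beta\in\mathbb R$, such that

$$\alpha+\gamma(1+\|z\|)<\beta<\varphi^{**}(z).$$

Consider the convex sets

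$$W_n=\Big\{x\in X:\ \|x\|\le\|z\|+\tfrac1n,\ \ \Phi(x,y)\le\alpha+\tfrac1n\text{ for some }y\in Y\text{ with }\|y\|\le\tfrac1n\Big\}.$$

Apply Lemma 1.2 at $(z,0)$ to the three functions $\Phi$, $(x,y)\mapsto\|x\|$ and $(x,y)\mapsto\|y\|$. It shows that $z$ belongs to the weak* closure of each $W_n$.

Let $(\xi,s)\in E$ and pick $y^*$ with $\Phi^*(\xi,y^*)\le s$. The Young–Fenchel inequality yields $\sigma_{W_n}(\xi)-s\le\alpha+(1+\|y^*\|)/n$. Hence, for $x^*\in\operatorname{dom}(\varphi^*)$,

$$\limsup_n\sigma_{W_n}(x^*)-\varphi^*(x^*)\le\alpha+\|z\|\,\|x^*-\xi\|+|s-\varphi^*(x^*)|.$$

Taking the infimum over $E$, we get

$$\limsup_n\sigma_{W_n}(x^*)-\varphi^*(x^*)\le\alpha+(1+\|z\|)\,d(x^*).\tag{5}$$

The formula for $\varphi_\lambda^*$ shows that $\varphi_\lambda^{**}(z)$ increases to $\varphi^{**}(z)$ as $\lambda\downarrow0$. So $\beta<\varphi_\lambda^{**}(z)$ for all small $\lambda>0$, and for $\lambda=0$ when this value is allowed. For each such $\lambda$, Lemma 1.4 provides a thick set of points $u$ such that every $x^*\in\partial\varphi_\lambda(u)$ satisfies

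$$\beta\le\limsup_n\sigma_{W_n}(x^*)-\varphi_\lambda^*(x^*)\le\alpha+(1+\|z\|)\,d(x^*).$$

The second inequality uses $\varphi_\lambda^*\ge\varphi^*$ and (5). At these points $\rho_\lambda(u)\ge(\beta-\alpha)/(1+\|z\|)>\gamma$. The formulae for $\Delta(\Phi)$ follow, since thick sets are not Haar null. ■

To obtain criteria in terms of duality, attach to $\lambda>0$ and $u\in X$ the problems

$$(P_{\lambda,u})\qquad\inf_{x\in X}\Big\{\Phi(x,0)+\frac1{2\lambda}\|u-x\|^2\Big\},$$

$$(D_{\lambda,u})\qquad\sup_{x^*\in X^*,\,y^*\in Y^*}\Big\{\langle x^*,u\rangle-\Phi^*(x^*,y^*)-\frac\lambda2\|x^*\|^2\Big\}.$$

Under $(H)$ their values are finite, and $v(D_{\lambda,u})\le v(P_{\lambda,u})=\varphi_\lambda(u)$. We call $(D_{\lambda,u})$ *asymptotically solvable* if it has a maximizing sequence $(x_n^*,y_n^*)$ for which $(x_n^*)$ converges weakly. Nothing is required of $(y_n^*)$, not even boundedness.

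**Theorem 2.2.** *Under $(H)$, the following statements are equivalent.*

*(i) Formula $(B)$ holds.*

*(ii) For all $\lambda>0$ and $u\in X$, one has $v(P_{\lambda,u})=v(D_{\lambda,u})$, and $(D_{\lambda,u})$ has a maximizing sequence whose first component converges in norm.*

*(iii) For some $\lambda>0$ and all $u$ outside a thin set, one has $v(P_{\lambda,u})=v(D_{\lambda,u})$, and $(D_{\lambda,u})$ is asymptotically solvable.*

*If $\Phi$ is also lower semicontinuous, they are equivalent to:*

*(iv) There are positive numbers $\lambda_k\to0$ and thin sets $N_k$ such that $(D_{\lambda_k,u})$ is asymptotically solvable for all $k$ and all $u\notin N_k$.*

*Proof.* Let $\theta=\operatorname{cl}\big(\inf_{y^*\in Y^*}\Phi^*(\cdot,y^*)\big)$, so that $\theta\ge\varphi^*$. Both $\theta$ and $\varphi^*$ are proper, convex and norm lower semicontinuous. Their conjugates on $X^{**}$ are $\Phi^{**}(\cdot,0)$ and $\varphi^{**}$. As in [1, Theorem 2.1], the Fenchel–Moreau theorem gives

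$$(B)\iff\theta=\varphi^*.\tag{6}$$

Assume (i) and take $x^*\in\partial\varphi_\lambda(u)$. By (6) there are $(x_n^*,y_n^*)$ with $\|x_n^*-x^*\|\to0$ and $\Phi^*(x_n^*,y_n^*)\to\varphi^*(x^*)$. The corresponding dual objective values tend to $\langle x^*,u\rangle-\varphi_\lambda^*(x^*)=\varphi_\lambda(u)$. This proves (ii), which clearly implies (iii) and (iv).

For the converse implications, fix $\lambda>0$ such that $(D_{\lambda,u})$ is asymptotically solvable for all $u$ outside a thin set. Write $\psi(u)=v(D_{\lambda,u})$. We claim that

$$\theta+\frac\lambda2\|\cdot\|^2=\psi^*.\tag{7}$$

Define on $X\times Y$

$$\Psi(u,y)=\sup_{x^*,y^*}\Big\{\langle x^*,u\rangle+\langle y^*,y\rangle-\Phi^*(x^*,y^*)-\frac\lambda2\|x^*\|^2\Big\}.$$

The function $(x^*,y^*)\mapsto\Phi^*(x^*,y^*)+\frac\lambda2\|x^*\|^2$ is proper, convex and weak* lower semicontinuous, so it equals $\Psi^*$. Moreover, $\Psi$ satisfies $(H)$. The function $\Psi(\cdot,0)=\psi$ is finite, convex and majorized by $\varphi_\lambda$, hence continuous. Let $E_\Psi=Pr_{X^*\times\mathbb R}(\operatorname{epi}(\Psi^*))$.

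Suppose that $(x_n^*,y_n^*)$ is maximizing for $(D_{\lambda,u})$ and that $x_n^*\to x^*$ weakly. Then

$$\Psi^*(x_n^*,y_n^*)\to s:=\langle x^*,u\rangle-\psi(u).$$

By Mazur's theorem, $(x^*,s)\in\operatorname{cl}(E_\Psi)\subseteq\operatorname{epi}(\psi^*)$. The Young–Fenchel inequality now forces $s=\psi^*(x^*)$ and $x^*\in\partial\psi(u)$. Thus the function $\rho_0$ associated with $\Psi$ vanishes outside a thin set. Theorem 2.1 gives $\Delta(\Psi)=0$, and (6), applied to $\Psi$, yields (7).

Under (iii), the continuous functions $\psi$ and $\varphi_\lambda$ agree on a dense set, hence everywhere. Then (7) reads $\theta+\frac\lambda2\|\cdot\|^2=\varphi^*+\frac\lambda2\|\cdot\|^2$, and (i) follows from (6).

Under (iv), relation (7) shows that each $\theta+\frac{\lambda_k}2\|\cdot\|^2$ is weak* lower semicontinuous. For $c\in\mathbb R$ and $m>0$, the set

$$\{\theta\le c\}\cap mB_{X^*}=\bigcap_k\Big\{\theta+\frac{\lambda_k}2\|\cdot\|^2\le c+\frac{\lambda_k}2m^2\Big\}\cap mB_{X^*}$$

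is therefore weak* closed. By the Krein–Šmulian theorem, $\theta$ is weak* lower semicontinuous. Hence it is the conjugate of $\theta^*|_X=\Phi^{**}(\cdot,0)|_X$. If $\Phi$ is lower semicontinuous, this restriction is $\varphi$. Thus $\theta=\varphi^*$, and (i) follows. ■

**Theorem 2.3.** *Let $\Phi$ be proper, convex and lower semicontinuous, with $0\in Pr_Y(\operatorname{dom}(\Phi))$. Each of the following conditions implies $(B)$:*

$(AC_1)$ *for some $\lambda>0$ and all $u$ outside a thin set, $(D_{\lambda,u})$ has a solution and $v(P_{\lambda,u})=v(D_{\lambda,u})$;*

$(AC_2)$ *there are positive numbers $\lambda_k\to0$ such that, for each $k$, $(D_{\lambda_k,u})$ has a solution for all $u$ outside a thin set;*

$(AC_3)$ *$\Phi(\cdot,0)$ is finite on $X$, and $\partial\Phi(x,0)\ne\emptyset$ for all $x$ outside a thin set.*

*Condition $(RC)$ implies $(AC_1)$ and $(AC_2)$. It implies $(AC_3)$ when $\Phi(\cdot,0)$ is finite on $X$.*

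*Proof.* The conditions $(AC_1)$ and $(AC_2)$ imply statements (iii) and (iv) of Theorem 2.2, respectively. Under $(AC_3)$, $\varphi$ is continuous, being finite, convex and lower semicontinuous on a Banach space. If $(x^*,y^*)\in\partial\Phi(x,0)$, then $x^*\in\partial\varphi(x)$ and

$$\Phi^*(x^*,y^*)=\langle x^*,x\rangle-\varphi(x)=\varphi^*(x^*).$$

So $\rho_0$ vanishes outside a thin set, and Theorem 2.1 gives $(B)$.

By [1, Lemma 1.2], $(RC)$ is equivalent to

$$\varphi^*(x^*)=\min_{y^*\in Y^*}\Phi^*(x^*,y^*)\qquad\forall x^*\in X^*.\tag{8}$$

Take $x^*\in\partial\varphi_\lambda(u)$ and a minimizer $y^*$ in (8). For $\lambda>0$, the pair $(x^*,y^*)$ solves $(D_{\lambda,u})$ with value $\varphi_\lambda(u)$. For finite $\varphi$ and $\lambda=0$, it belongs to $\partial\Phi(u,0)$. ■

None of the implications starting from $(RC)$ can be reversed.

**Example 2.1.** Let $X=c_0$, $Y=\mathbb R$ and $\Phi(x,y)=\sup_{k\ge1}\{|x_k|-ky\}$, so that $\varphi=\|\cdot\|$. Denoting the coordinate functionals by $e_k^*$, we have $\Phi^*(te_k^*,-k)\le0$ for $|t|\le1$. Given $u\in c_0$, choose $k$ and $\epsilon\in\{-1,1\}$ with $\epsilon u_k=\|u\|$. Then $(\epsilon e_k^*,-k)\in\partial\Phi(u,0)$. Furthermore,

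$$\varphi_\lambda(u)=\max_{0\le t\le1}\Big\{t\|u\|-\frac\lambda2t^2\Big\},$$

and for a maximizing $t$ the pair $(\epsilon te_k^*,-k)$ solves $(D_{\lambda,u})$ without a duality gap. Hence $(AC_1)$, $(AC_2)$ and $(AC_3)$ all hold.

On the other hand, $x^*=(1/(k(k+1)))_{k\ge1}$ satisfies $\varphi^*(x^*)=0$. Testing $\Phi^*$ at $x=(1,2,\dots,n,0,\dots)$ and $y=1$ gives

$$\Phi^*(x^*,y^*)\ge y^*+\sum_{k=1}^n\frac1{k+1}\qquad\forall n\ge1.$$

Thus $\Phi^*(x^*,\cdot)\equiv+\infty$, so (8) and $(RC)$ fail.

**Example 2.2.** On the same spaces let $\Phi(x,y)=\sup_{k\ge1}\{|x_k|-1/k-ky\}$. The set $Q=\{x:|x_k|\le1/k\ \forall k\}$ is compact in an infinite-dimensional space, hence Haar null [7]. For $x\notin Q$ the supremum defining $\Phi(x,0)$ is attained, so $\partial\Phi(x,0)\ne\emptyset$. Thus $(AC_3)$ holds. Here an exceptional set is needed: $\Phi(0,0)=0$ and $\Phi(0,y)\le-2\sqrt y$ for $y>0$, whence $\partial\Phi(0,0)=\emptyset$.

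**Remark 2.1.** If $X$ is only normed, extend $\Phi$ by $+\infty$ to $\widetilde X\times Y$, where $\widetilde X$ is the completion of $X$. This preserves $(H)$ and all conjugates. Hence Theorem 2.1 and the equivalence of (i)–(iii) remain valid with $u$ ranging over $\widetilde X$. Since (8) implies (ii), we recover [1, Theorem 2.2] in its full generality.

**Remark 2.2.** For sublinear $\varphi$ and an empty exceptional set, the implication $(AC_3)\Rightarrow(B)$ follows from the theorem of Fonf and Lindenstrauss [6] on boundaries. To our knowledge, the error formula of Theorem 2.1 and the criteria (iii) and (iv) have not appeared in the literature.

### 2.2. Problems with cone constraints

Let $f:X\to\overline{\mathbb R}$ be proper and convex, with a continuous affine minorant. Let $S\subseteq X$ be convex, and let $C\subseteq Y$ be a convex cone containing $0$, with dual cone $C^*$. Let $h:S\to Y$ be $C$-convex, meaning that $\{(x,y)\in S\times Y:y\in h(x)+C\}$ is convex. Suppose that $G=\{x\in S:h(x)\in-C\}$ meets $\operatorname{dom}(f)$. For $y^*\in C^*$, let $L_{y^*}$ equal $f+\langle y^*,h(\cdot)\rangle$ on $S$ and $+\infty$ elsewhere.

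The next result gives the formula of [1, Theorem 2.3] without closedness assumptions on the data.

**Theorem 2.4.** *Suppose that, for all $u$ outside a thin set,*

$$\inf_{x\in G}\Big\{f(x)+\frac12\|u-x\|^2\Big\}=\max_{y^*\in C^*}\inf_{x\in X}\Big\{L_{y^*}(x)+\frac12\|u-x\|^2\Big\}.$$

*Then $(f+\delta_G)^{**}=\sup_{y^*\in C^*}L_{y^*}^{**}$.*

*Proof.* Put $\Phi(x,y)=f(x)$ if $x\in S$ and $y\in h(x)+C$, and $\Phi(x,y)=+\infty$ otherwise. Then $(H)$ holds and $\varphi=f+\delta_G$. The value $\Phi^*(x^*,-y^*)$ equals $L_{y^*}^*(x^*)$ for $y^*\in C^*$, and $+\infty$ otherwise. Hence $\Phi^{**}(\cdot,0)=\sup_{y^*\in C^*}L_{y^*}^{**}$.

Let $y^*$ attain the maximum in the hypothesis. Since the quadratic term is continuous, Fenchel's duality theorem provides $x^*$ with

$$v(P_{1,u})=\langle x^*,u\rangle-L_{y^*}^*(x^*)-\tfrac12\|x^*\|^2.$$

So $(x^*,-y^*)$ solves $(D_{1,u})$ without a gap, and Theorem 2.2(iii) applies. ■

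### 2.3. Sums and compositions with linear operators

Let $f:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. Let $A:X\to Y$ be linear and continuous, with $A(\operatorname{dom}(f))\cap\operatorname{dom}(g)\ne\emptyset$.

**Theorem 2.5.** *(a) The equality $(f+g\circ A)^{**}=f^{**}+g^{**}\circ A^{**}$ holds if and only if there are positive numbers $\lambda_k\to0$ such that, for each $k$ and all $u$ outside a thin set, the problem*

$$\sup_{x^*\in X^*,\,y^*\in Y^*}\Big\{\langle x^*,u\rangle-f^*(x^*-A^*y^*)-g^*(y^*)-\frac{\lambda_k}2\|x^*\|^2\Big\}$$

*is asymptotically solvable.*

*(b) If $g$ is finite on $A(X)$ and $\partial g(Ax)\ne\emptyset$ for all $x$ outside a thin set, then $(g\circ A)^{**}=g^{**}\circ A^{**}$.*

*Proof.* For $\Phi(x,y)=f(x)+g(Ax+y)$, a change of variables gives $\Phi^*(x^*,y^*)=f^*(x^*-A^*y^*)+g^*(y^*)$ and $\Phi^{**}(\cdot,0)=f^{**}+g^{**}\circ A^{**}$. Part (a) is the equivalence of (i) and (iv) in Theorem 2.2. For (b), take $f=0$. If $y^*\in\partial g(Ax)$, then $(A^*y^*,y^*)\in\partial\Phi(x,0)$, so $(AC_3)$ holds. ■

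## 3. The Size of the Exceptional Sets

We now ask whether larger sets can be neglected in $(AC_3)$. We use the following theorem of Matoušková and Stegall [9]: every separable nonreflexive Banach space contains a closed convex set with empty interior which contains a translate of every compact set.

**Theorem 3.1.** *Let $X$ be separable and nonreflexive, and let $N\subseteq X$ be closed and convex. The following statements are equivalent.*

*(i) $N$ is thin.*

*(ii) Formula $(B)$ holds for every proper convex lower semicontinuous $\Phi:X\times\mathbb R\to\overline{\mathbb R}$ such that $\Phi(\cdot,0)$ is finite on $X$ and $\partial\Phi(x,0)\ne\emptyset$ for all $x\notin N$.*

*Proof.* Theorem 2.3 gives (i)$\Rightarrow$(ii). Suppose now that $N$ is thick.

We begin with a boundedness argument of a familiar kind (compare [9, 10]). For every thick set $M$ there is $m\in\mathbb N$ such that each finite subset of $\frac1mB_X$ has a translate in $M\cap mB_X$. Otherwise choose, for each $m$, a finite set $F_m\subseteq\frac1mB_X$ without such a translate. For large $m_0$, the compact set $\{0\}\cup\bigcup_{m\ge m_0}F_m$ has a translate in $M$. This translate is bounded, which contradicts the choice of $F_m$ for large $m$.

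It follows that there are $r>0$ and a bounded closed convex set $Q\subseteq N$ with empty interior such that every finite subset of $rB_X$ has a translate in $Q$. Indeed, if $N$ has empty interior, take $M=N$ and $Q=M\cap mB_X$. Otherwise let $M$ be the set of Matoušková and Stegall, and take for $Q$ a small homothetic copy of $M\cap mB_X$ inside $N$.

Let $(b_k)$ be dense in $rB_X$, with $b_1=0$. Choose $u_n$ with $u_n+\{b_1,\dots,b_n\}\subseteq Q$. Then $u_n\in Q$, and for every $x^*$ of norm one

$$\limsup_n\langle x^*,u_n\rangle\le\sigma_Q(x^*)-\sup_k\langle x^*,b_k\rangle=\sigma_Q(x^*)-r.$$

Pick a positive integer $\nu(x^*)$ such that $\langle x^*,u_n\rangle-\sigma_Q(x^*)\le-r/2$ for all $n\ge\nu(x^*)$. Define

$$\Phi(x,y)=\sup_{\|x^*\|=1}\{\langle x^*,x\rangle-\sigma_Q(x^*)-\nu(x^*)y\}.$$

This function is proper, convex and lower semicontinuous, and $\varphi=\Phi(\cdot,0)$ is finite and $1$-Lipschitz. For $x\notin Q$, separation shows that $\varphi(x)=\operatorname{dist}(x,Q)$ and that the supremum is attained at some $x^*$. Thus $(x^*,-\nu(x^*))\in\partial\Phi(x,0)$. Since $X\setminus Q$ is dense, $\varphi\ge0$, and therefore $\varphi^{**}\ge0$.

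However, $\Phi(u_n,r/(2n))\le-r/2$ for every $n$. For the terms with $\nu(x^*)\le n$, this follows from the choice of $\nu(x^*)$. For the others, it follows from $u_n\in Q$ and $\nu(x^*)r/(2n)\ge r/2$. At a weak* cluster point $z\in X^{**}$ of the bounded sequence $(u_n)$ we obtain

$$\Phi^{**}(z,0)\le-r/2<\varphi^{**}(z).$$

Hence (ii) fails. ■

**Remark 3.1.** Take for $N$ the set of Matoušková and Stegall. Theorem 3.1 then shows that, in every separable nonreflexive Banach space, the existence of multipliers on an open dense set does not guarantee $(B)$. So "thin" cannot be replaced by "nowhere dense" in $(AC_3)$.

## 4. The Biconjugate of a Countable Supremum

In [1, Theorem 4.2], biconjugation is shown to commute with a proper supremum of proper convex lower semicontinuous functions when the convex hull of the epigraphs of their conjugates is weak* closed. For countable families whose supremum is continuous somewhere, [4, Theorem 9] gives a formula containing the additional term $(\limsup_kf_k)^{**}$. For finite-valued suprema, Lemma 1.4 tells us when no additional term is needed.

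**Theorem 4.1.** *Let $f_k:X\to\mathbb R$, $k\ge1$, be continuous and convex, and suppose that $f=\sup_kf_k$ is finite on $X$. Put $M=\operatorname{cl}\big(\operatorname{co}\big(\bigcup_k\operatorname{epi}(f_k^*)\big)\big)$. Then*

$$f^{**}=\sup_kf_k^{**}\tag{9}$$

*if and only if, for every $x$ outside a thin set, some $x^*\in\partial f(x)$ satisfies $(x^*,f^*(x^*))\in M$. In particular, (9) holds if $\sup_kf_k(x)$ is attained for all $x$ outside a thin set.*

*Proof.* The function $f$ is finite, convex and lower semicontinuous, hence continuous. The set $M\subseteq\operatorname{epi}(f^*)$ is the epigraph of a proper convex norm lower semicontinuous function whose conjugate is $\sup_kf_k^{**}$. If (9) holds, the Fenchel–Moreau theorem gives $M=\operatorname{epi}(f^*)$, and the condition holds at every point.

Suppose that (9) fails. As "$\ge$" is always true, there are $z\in X^{**}$ and $\beta\in\mathbb R$ with $\alpha:=\sup_kf_k^{**}(z)<\beta<f^{**}(z)$. By Lemma 1.2, $z$ lies in the weak* closure of each of the convex sets

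$$W_n=\{x\in X:\ \|x\|\le\|z\|+1,\ \ f_k(x)\le\alpha+1/n\text{ for }k\le n\}.$$

The function $\limsup_n\sigma_{W_n}$ is sublinear and Lipschitz. Hence the set

$$\Big\{(x^*,s)\in X^*\times\mathbb R:\ \limsup_n\sigma_{W_n}(x^*)-s\le\alpha\Big\}$$

is convex and closed. It contains every $\operatorname{epi}(f_k^*)$, so it contains $M$. By Lemma 1.4, the points $x$ at which no $x^*\in\partial f(x)$ satisfies $(x^*,f^*(x^*))\in M$ form a thick set.

Finally, if $f(x)=f_k(x)$, then any $x^*\in\partial f_k(x)$ belongs to $\partial f(x)$ and satisfies $f^*(x^*)=f_k^*(x^*)$. This proves the last assertion. ■

**Remark 4.1.** A classical example shows that countability cannot be dropped. On $X=C[0,1]$ let $f_t(x)=x(t)$ for $t\in[0,1]$. The supremum $f=\sup_tf_t$ is attained everywhere. Define $z\in X^{**}$ on measures by $z(\mu)=-\sum_t\mu(\{t\})$. Then $f_t^{**}(z)=-1$ for all $t$. On the other hand, integration with respect to Lebesgue measure is a linear minorant of $f$, so $f^{**}(z)\ge0$.
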